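# A Succinctness Gap in the Ceteris Paribus Logic of Game Forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grossi, Lorini and Schwarzentruber translate atemporal STIT into the ceteris paribus logic PECP by writing each action with $m$ atoms. This article asks what else PECP can then say concisely about actions. Over arbitrary PECP-models, where agents need not be independent, we prove a gap theorem. Every property that is definable in monadic second-order logic and invariant under bisimulation for the individual agents is either definable in the language of individual STIT, or needs PECP-formulae with $2^{\Omega(m)}$ distinct subformulae. A similar gap holds for positive existential properties and the language of group STIT. The first gap fails on the full grids used by the translation. There, with at least three agents, every formula of propositional dynamic logic over the individual agents has a PECP-equivalent of length $O(m^3)$, and PECP is exponentially more succinct than group STIT. All lower bounds are unconditional.

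## 1. INTRODUCTION

In a game form, the choices of a group of agents partition the outcomes. The logic PECP of [GLS13] obtains such partitions from the valuation alone: its operator $\langle X\rangle$ ranges over the states that agree with the current one on the atoms in $X$. Once each action is written with $m$ atoms, the operators of atemporal STIT [BPX01] become special cases of $\langle X\rangle$.

For $n$ agents, this translation uses $2^n$ of the $2^{nm}$ sets of action atoms. The other sets keep *part of the code* of an action fixed. They have no meaning in the game, but a formula built from them may still express a property that does not depend on the codes. Which properties of game forms do these operators make available? For fixed $m$ every property is expressible, so the question is one of size.

Common knowledge is a good test. Agreement on $X\cup Y$ is the meet of agreement on $X$ and agreement on $Y$. Is there a short formula for their join? The obvious one follows chains of exponential length. But partial codes link states that lie far apart on such a chain, and might allow a formula to skip most of it.

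The present paper shows that the answer depends on whether all action profiles are available. On arbitrary models, recursion is either eliminable or exponentially expensive: among the bisimulation-invariant properties definable in monadic second-order logic (MSO), only those of individual STIT have subexponential definitions. This is a converse to the embedding of [GLS13]. On full grids with at least three agents, partial codes yield polynomial definitions for all of propositional dynamic logic (PDL) over the individual agents.

*Structure of the paper.*
Section 2 defines the size of a property and discusses related work. Section 3 states the gap theorems for individual STIT (Theorem 1) and group STIT (Theorem 2). Section 4 turns to grids, where it translates PDL into PECP (Theorem 3) and separates PECP from group STIT (Theorem 4). Section 5 concludes. The longer proofs are in the appendix.

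## 2. DEFINING PROPERTIES OF FORMS IN PECP

### 2.1 Forms

Fix agents $AGT=\{1,\dots,n\}$, with $n\geq 2$, and a finite non-empty set $O$ of outcome atoms. Constants in asymptotic notation may depend on $n$, on $O$ and on the property considered.

DEFINITION 1. *(Forms) A form is a finite set $F$ of worlds $w=(w_1,\dots,w_n,\lambda_w)$, where $w_j$ is an action of agent $j$ and $\lambda_w\subseteq O$ is a label. Different agents have different actions. We write $w\approx_J v$ if $w_j=v_j$ for all $j\in J$. A property is a class of pointed forms $(F,w)$ closed under isomorphism.*

The *group STIT language* has the atoms in $O$, the Boolean connectives, and an operator for each $J\subseteq AGT$:
$$F,w\models\langle J:stit\rangle\varphi\iff F,v\models\varphi\text{ for some }v\in F\text{ with }w\approx_J v.$$
The *individual STIT language* allows only singletons $J$.

A form is *independent* if every combination of its actions, one per agent, occurs in some world. Independent forms are STIT-Kripke models. We interpret both languages on all forms, since PECP-models do not impose independence. On arbitrary forms the operators can also be read as individual and distributed knowledge.

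### 2.2 Codings

The language of PECP is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\langle X\rangle\varphi,$$
where $X$ is a finite set of atoms, and $[X]$ abbreviates $\neg\langle X\rangle\neg$. A model assigns a set $val(w)$ of true atoms to each state. We write $w\sim_X v$ if $val(w)\cap X=val(v)\cap X$. The formula $\langle X\rangle\varphi$ holds at $w$ if $\varphi$ holds at some $v\sim_X w$.

As in [GLS13], agent $j$ has its own set $\mathfrak R^j_m$ of $m$ atoms outside $O$, and $\mathfrak R_m$ is the union of these sets.

DEFINITION 2. *(Codings) An $m$-coding $c$ of $F$ maps the actions of each agent $j$ injectively to subsets of $\mathfrak R^j_m$. It turns $F$ into a PECP-model $F^c$, with*
$$val(w)=\lambda_w\cup c(w_1)\cup\dots\cup c(w_n).$$
*A formula $\varphi$ $m$-defines a property $Q$ if, for all pointed forms $(F,w)$ and all $m$-codings $c$ of $F$, we have $F^c,w\models\varphi$ iff $(F,w)\in Q$.*

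Every PECP-model over $O\cup\mathfrak R_m$ is of the form $F^c$ once states with equal valuations are merged. There are finitely many such models up to isomorphism, and each can be described using $\langle\emptyset\rangle$. Hence every property is $m$-definable.

### 2.3 The size of a property

The *length* of a formula is its number of symbols, including the atoms listed in its operators. Its *modal size* is the number of its distinct subformulae of the form $\langle X\rangle\psi$. Modal size is at least modal depth and at most length. We write $s_Q(m)$ for the least modal size of a formula that $m$-defines $Q$. Lower bounds on $s_Q$ thus hold even when subformulae are shared and Boolean connectives are free.

The translation $tr_2$ of [GLS13] replaces $\langle J:stit\rangle$ by $\langle\bigcup_{j\in J}\mathfrak R^j_m\rangle$. Since codings are injective, we have:

FACT 1. *If a STIT formula $\varphi$ defines $Q$ on all forms, then $tr_2(\varphi)$ $m$-defines $Q$. It has length $O(m)$ and bounded modal size.*

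Partial codes give short definitions that do not arise in this way.

EXAMPLE 1. Enumerate $\mathfrak R^j_m$ as $p^j_1,\dots,p^j_m$. Put $X^j_k=\{p^j_i:i<k\}$ and $Y^j=\mathfrak R_m\setminus\mathfrak R^j_m$. The formula
$$[\emptyset]\bigwedge_{j\le n,\;k\le m}\ \bigwedge_{l\in\{p^j_k,\neg p^j_k\}}\big(\langle X^j_k\rangle l\to\langle X^j_k\cup Y^j\rangle l\big)$$
has length $O(m^2)$ and $m$-defines independence. It clearly holds in independent forms. Conversely, suppose it holds and take worlds $w,v$. Induction on $k$ gives a world agreeing with $w$ on $Y^j$ and with $v$ on $p^j_1,\dots,p^j_k$. So any one action in a profile can be replaced, and independence follows. No STIT formula defines independence, since all pointed forms with empty labels satisfy the same STIT formulae.

### 2.4 Succinctness in related logics

The journal version of [GLS13] adds an embedding of the star-free dynamic logic of propositional assignments [GLS15]. Liu and Lorini [LL21] observe that ceteris paribus operators express functional dependence. Lück and Vilander [LV19] determine the succinctness of dependency atoms, including independence, in propositional team logic. To our knowledge, the question of which properties of game forms have short PECP-definitions has not been studied.

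Theorem 1 resembles the van Benthem–Rosen theorem [Ros97] and its version for equivalence relations [DO09]. These assume first-order definability, where we assume MSO-definability and a subexponential size bound. Otto [Ott99] studies when a fixpoint formula is equivalent to a modal one; see also [JK25]. Lemma 2 below uses unravelling and the replacement of subtrees, which are familiar from that line of work.

Modal formulae can be viewed as distributed algorithms [HJK+15], also when atoms spell out identifiers [AHHK23]. Lemma 1 adapts the cut-and-paste method for networks of long parallel paths due to Peleg and Rubinovich [PR00] and developed in [DHK+12]. Theorem 2 uses set disjointness, as do lower bounds for distributed subgraph detection [DKO14]. In those arguments one chooses the communication network. Here the formula can use the partition induced by any set of atoms, so the coding must control all these partitions at once. We achieve this with a combinatorial design in the sense of [NW94].

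## 3. THE GAP ON ARBITRARY MODELS

### 3.1 Pasting models

Let $U$ be a coded form with a *level function* $h:U\to\{0,\dots,D\}$. Subsets of $U$ inherit the coding. Call $val(u)\cap X$ the *$X$-trace* of $u$. An *$X$-shortcut* is a common $X$-trace of two worlds of $U$ whose levels differ by at least two.

LEMMA 1. *(Pasting) Suppose that $h$ takes at most $L$ values and that, for each $X$, there are at most $P$ $X$-shortcuts. Let $\varphi$ have modal size $s$, with $2s<D$. Let $(F_y)_{y\in I}$ be subsets of $U$ that have the same worlds at levels $1,\dots,D-1$. Let $F_{y,z}$ consist of the worlds of $F_y$ below level $D$ and the worlds of $F_z$ at level $D$.*

*If $|I|>2^{sPL}$, there are two distinct indices such that, taking them as $y,z$ in either order,*
$$F_{y,z},w\models\varphi\iff F_y,w\models\varphi$$
*for all $w\in F_y$ of level $0$.*

PROOF. Consider triples $(\langle X\rangle\psi,\pi,\ell)$ made of a subformula of $\varphi$, an $X$-shortcut and a value of $h$. The *record* of $y$ is the set of triples for which some world of $F_y$ has level $\ell$, has $X$-trace $\pi$, and satisfies $\psi$ in $F_y$. There are at most $2^{sPL}$ records, so two distinct indices $y,z$ have the same record.

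Put $H=F_{y,z}$. It coincides with $F_y$ below level $D$, and with $F_z$ above level $0$. For subformulae $\chi$ of modal depth $d$ and worlds $u\in H$, we show by induction:

(a) if $h(u)<D-d$, then $\chi$ has the same value at $u$ in $H$ and in $F_y$;

(b) if $h(u)>d$, then $\chi$ has the same value at $u$ in $H$ and in $F_z$.

Only $\chi=\langle X\rangle\psi$ needs an argument, and by symmetry we treat (a). Let $\pi$ be the $X$-trace of $u$.

Suppose $\pi$ is not a shortcut. Then all worlds with trace $\pi$ have level at most $h(u)+1<D-(d-1)$. They are therefore the same in $H$ and $F_y$, and (a) for $\psi$ applies to them.

Suppose $\pi$ is a shortcut. As $2s<D$, each level $\ell$ is covered by (a) or (b) for $\psi$. So $H$ has a $\psi$-world of trace $\pi$ and level $\ell$ iff $(\chi,\pi,\ell)$ belongs to the common record, that is, iff $F_y$ has one.

The lemma is (a) for $\varphi$. □

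### 3.2 Individual STIT

A *bisimulation* between forms relates worlds with equal labels and satisfies the back and forth conditions for each $\approx_{\{j\}}$. A property is *invariant* if it is preserved by bisimulations.

The *incidence structure* of a form has its worlds and actions as elements. It has a predicate for each atom of $O$ and, for each $j$, the relation linking $w$ to $w_j$. A property is *MSO-definable* if a single MSO formula with one free variable defines it on these structures. Every formula of the modal $\mu$-calculus over the relations $\approx_{\{j\}}$ defines an invariant MSO-definable property.

If such a property is not modal, it depends on the far end of a long form of linear size. The proof is in Appendix A.

LEMMA 2. *(Thin witnesses) Let $Q$ be invariant and MSO-definable, but not definable in the individual STIT language. There is $C\geq1$ with the following property. For each $D\geq 1$ there are a form $T$ with at most $CD$ worlds, a function $h:T\to\{0,\dots,D\}$, a world $w$ of level $0$ and subsets $T^+,T^-\subseteq T$ such that:*

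(i) *the levels of worlds sharing an action differ by at most one;*

(ii) *$T^+$ and $T^-$ contain all worlds of $T$ below level $D$;*

(iii) *$(T^+,w)\in Q$ and $(T^-,w)\notin Q$.*

Take many disjoint copies of $T$, and choose between $T^+$ and $T^-$ separately in each. A formula defining $Q$ must convey one bit across every copy. If its modal depth is small, it has to use shortcuts. Appendix B gives a coding with too few shortcuts for this, which proves our main result.

THEOREM 1. *(Gap for individual STIT) Let $Q$ be an invariant MSO-definable property and let $\varepsilon=1/(9\cdot16^n)$. The following are equivalent:*

1. *some individual STIT formula defines $Q$ on all forms;*
2. *$Q$ is $m$-defined by PECP-formulae of length $O(m)$;*
3. *$s_Q(m)<2^{\varepsilon m}$ for infinitely many $m$.*

The exponent does not depend on $Q$, and the formulae for different $m$ need not be related.

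COROLLARY 1. *If $Q$ is defined by a $\mu$-calculus formula over the individual agents, then $s_Q(m)$ is either bounded or $2^{\Theta(m)}$.*

PROOF. An $m$-coded form has at most $N=2^{nm+|O|}$ worlds. Unfolding each fixpoint $N$ times and applying $tr_2$ gives a definition with $N^{O(1)}$ distinct subformulae. The rest follows from Theorem 1 and Fact 1. □

COROLLARY 2. *(Common knowledge) Let $X,Y$ be disjoint sets of $m$ atoms, and let $p\notin X\cup Y$. A PECP-formula that expresses, in all models, that some $p$-state is reachable along $(\sim_X\cup\sim_Y)^*$ has modal size $2^{\Omega(m)}$.*

PROOF. Take $n=2$ and $O=\{p\}$. The property is definable in the $\mu$-calculus. Consider a chain of $d+2$ worlds linked alternately by the two agents, with $p$ false except possibly at the last world. At the first world, no individual STIT formula of depth $d$ detects the value of $p$ at the last. So item 1 of Theorem 1 fails. □

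### 3.3 Group STIT

A property is *positive existential* if it is defined by a first-order formula over worlds that is built from $x\approx_{\{j\}}y$, $p(x)$ and $\neg p(x)$, for $p\in O$, using $\wedge$, $\vee$ and $\exists$. Such a property asserts that one of finitely many configurations occurs. No invariance is assumed in the next theorem, which is proved in Appendix C.

THEOREM 2. *(Gap for group STIT) Let $Q$ be a positive existential property. The following are equivalent:*

1. *some group STIT formula defines $Q$ on all forms;*
2. *$Q$ is $m$-defined by PECP-formulae of length $O(m)$;*
3. *for every $\delta>0$, we have $s_Q(m)<2^{\delta m}$ for infinitely many $m$.*

Example 1 shows that neither theorem extends to all first-order properties.

## 4. RECURSION ON GRIDS

An *$m$-grid* is an $m$-coded form in which every valuation of $\mathfrak R_m$ occurs. Equivalently, it is independent and each agent has $2^m$ actions. This is the condition enforced by the formula $GRID_m$ of [GLS13].

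### 4.1 Embedding PDL into PECP

We consider PDL with atoms from $O$ and programs
$$\alpha::=j\mid\varphi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*,$$
where $j\in AGT$ denotes $\approx_{\{j\}}$. Plain common knowledge among two or more agents is just the universal modality on a grid. Tests, however, can confine a path to part of the grid, so PDL still describes paths of exponential length.

THEOREM 3. *Let $n\geq3$. For every PDL formula $\varphi$ there are PECP-formulae $\varphi_m$ over $O\cup\mathfrak R_m$, of length $O(m^3)$, such that $\varphi$ and $\varphi_m$ hold at the same worlds of every $m$-grid.*

The proof is in Appendix D. It uses repeated squaring with a single recursive occurrence, as in [SM73]. The actions of two agents store the endpoints of a path, and the action of a third stores a midpoint. With three agents this leaves no atom for controlling the recursion. We therefore take a constant number of atoms from the third agent, and treat the possible midpoints block by block, in the manner of Warshall's algorithm [War62].

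### 4.2 PECP is more succinct than group STIT

On grids, the extra operators shorten even the descriptions of properties that STIT can express. The lower bound below is proved in Appendix E.

THEOREM 4. *Let $n\geq3$ and $|O|\geq2$. For $m\geq 2$, there are PECP-formulae $\varphi_m$ of length $O(m^3)$ such that:*

1. *on $m$-grids, $\varphi_m$ is equivalent to an individual STIT formula;*
2. *every group STIT formula equivalent to $\varphi_m$ on $m$-grids has modal depth at least $2^m-3$.*

## 5. CONCLUSIONS

We have studied what PECP gains over STIT from its access to the codes of actions. On arbitrary models, and within two broad classes of properties, it defines with subexponential formulae exactly what the corresponding STIT language defines. On grids with at least three agents it gains all of PDL at polynomial cost. For such numbers of agents, every PDL formula that is not equivalent on all forms to an individual STIT formula thus has exponential cost without $GRID_m$ and at most cubic cost with it.

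Three questions remain open. Does Theorem 1 extend to group STIT and its bisimulations? Does Theorem 3 hold for independent forms that do not use all codes? Does it hold for two agents? A positive answer to the last question would give circuits of near-linear size and polylogarithmic depth for directed reachability on adjacency matrices, and we know of no such circuits.

# APPENDIX

## A. PROOF OF LEMMA 2

PROOF. *Gadgets.* A *gadget* for agent $j$ is a possibly empty form with a distinguished action of $j$. We include this action in the incidence structure as a constant. To *attach* a gadget at an action $x$ of $j$ in another form, add a fresh copy of the gadget and identify its distinguished action with $x$. Since $n\geq2$, no worlds are identified.

Let $\rho$ be the quantifier rank of an MSO definition of $Q$. We use the standard composition property of MSO (see [Mak04]): replacing an attached gadget by one with the same rank-$\rho$ MSO theory preserves all rank-$\rho$ formulae at worlds outside the gadget. Indeed, Duplicator combines her strategy on the gadgets with the identity elsewhere. The two strategies agree on the shared action because it is a constant.

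There are finitely many rank-$\rho$ theories. For each agent, fix a representative gadget for every theory realized by a gadget. Let $g$ bound the numbers of worlds of these representatives. It does not depend on $D$.

*A common unravelling.* The relation of $D$-bisimilarity has finitely many classes, each definable by an individual STIT formula [BdRV01, Ch. 2]. As $Q$ is not definable, there are $D$-bisimilar pointed forms $(A,a)\in Q$ and $(B,b)\notin Q$. Consider the tree of sequences
$$(u^0,v^0)\,j_1\,(u^1,v^1)\cdots j_k\,(u^k,v^k),\qquad k\le D,$$
such that:

- $(u^0,v^0)=(a,b)$, and consecutive agents $j_i,j_{i+1}$ differ;
- $u^{i-1}\approx_{\{j_i\}}u^i$ in $A$ and $v^{i-1}\approx_{\{j_i\}}v^i$ in $B$;
- $u^i$ and $v^i$ are $(D-i)$-bisimilar.

Turn each node into a world, with the common label of $u^k$ and $v^k$. A node of depth $k\geq1$ inherits its parent's action for $j_k$. Its other actions are fresh, and we say that it *owns* them. The root $w$ owns all its actions.

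A *port* is an action owned by a node of depth $D$. If it belongs to agent $j$ and its owner ends in $(u,v)$, associate with it the gadgets $(A,u_j)$ and $(B,v_j)$. Let $S_A$ result from attaching the first gadget at every port, and $S_B$ from attaching the second.

Map each node to its last $A$-component, and each world of an attached copy of $A$ to its original. For every action of an agent $j$ in $S_A$, the worlds containing it are mapped onto a full $\approx_{\{j\}}$-class of $A$. For an action owned at depth less than $D$, this follows from the forth condition. For ports and actions inside copies, it holds by construction. So the map is a bisimulation and $(S_A,w)\in Q$. Symmetrically, $(S_B,w)\notin Q$.

*Extracting a branch.* Transform $S_A$ into $S_B$ by exchanging gadgets one port at a time. At some port $x$, the exchange takes the pointed form out of $Q$. Let $w=t_0,\dots,t_D$ be the branch leading to the owner of $x$.

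The forms before and after this exchange both consist of the branch with one gadget attached at each of its actions. They differ only in the gadget at $x$. Replace all these gadgets by their representatives, and call the results $T^+$ and $T^-$. Use the same copies in both forms, except at $x$, where the two copies share only $x$. Composition gives (iii).

Put $T=T^+\cup T^-$. Give $t_i$ level $i$, and give the worlds of a gadget the level of the owner of the action where it is attached. An action owned by $t_i$ occurs only in $t_i$, possibly in $t_{i+1}$, and in the gadgets attached at it. Every other action lies within one gadget. This gives (i). The two gadgets at $x$ have level $D$, which gives (ii). Finally,
$$|T|\le(D+1)(1+ng)+2g=O(D).\qquad\square$$

## B. PROOF OF THEOREM 1

PROOF. $\boxed{1\Rightarrow2}$ is Fact 1, and $\boxed{2\Rightarrow3}$ is immediate.

$\boxed{3\Rightarrow1}$ Suppose item 1 fails, and take $C$ from Lemma 2. Let $m$ be large, and let $\varphi$ $m$-define $Q$ with modal size $s$. Put
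$$\Lambda=16^n,\qquad r=\lfloor m/(\Lambda+1)\rfloor,\qquad D=2s+1,\qquad M=CD.$$
We show that $M^8>2^r$. As $8(\Lambda+1)<9\Lambda$, this gives $s\geq2^{\varepsilon m}$ for all sufficiently large $m$, so item 3 fails.

Assume instead that $M^8\le2^r$, and take $T,h,w,T^+,T^-$ from Lemma 2. Each agent has at most $M\le 2^r$ actions in $T$.

*The design.* Choose a word $g_x\in\{1,\dots,\Lambda\}^r$ for each action $x$ of $T$, so that the words of distinct actions of one agent agree in at most $r/(2n)$ positions. This can be done greedily for each agent. A chosen word excludes at most
$$2^r\Lambda^{r-r/(2n)}=2^{-r}\Lambda^r$$
words, and at each step fewer than $2^r$ words have been chosen.

*The coding.* Let $U$ be the disjoint union of $2^r$ copies of $T$, indexed by the sets $t\subseteq\{1,\dots,r\}$. The copy $(u,t)$ of a world $u$ has level $h(u)$.

In $\mathfrak R^j_m$ select $r$ *tag atoms*, and $\Lambda r$ further atoms $p^j_{i,e}$ with $1\le i\le r$ and $1\le e\le\Lambda$. Give the actions $x$ of $j$ in $T$ distinct sets $tag(x)$ of tag atoms. Define
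$$c(x,t)=tag(x)\cup\{p^j_{i,g_x(i)}:i\in t\}.$$
The tag determines $x$ and the remaining atoms determine $t$. So $c$ is an $m$-coding of $U$.

*Counting shortcuts.* Fix any $X$. Let $\pi$ be a common $X$-trace of worlds $(u,t)$ and $(v,t')$ whose levels differ by at least two. By Lemma 2(i), $u_j\neq v_j$ for every $j$. The outcome atoms and tag atoms in $\pi$ are determined by $u$. Its other atoms are true at both worlds, so they lie in
$$\{p^j_{i,e}:g_{u_j}(i)=g_{v_j}(i)=e\}.$$
This set depends only on $u,v$ and has at most $r/2$ elements. Hence there are at most $P=M^22^{r/2}$ $X$-shortcuts. Moreover, $h$ takes at most $L=M$ values, and $s<M$. Thus
$$sPL<M^42^{r/2}\le2^r.$$

*Pasting.* For each set $E$ of copy indices, let $F_E\subseteq U$ consist of $T^+$ in the copies $t\in E$ and $T^-$ in the others. There are $2^{2^r}$ sets $E$, and all the $F_E$ coincide below level $D$. Lemma 1 gives distinct sets $E,E'$, which we order so that some $t$ lies in $E\setminus E'$.

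Copy $t$ is $T^+$ in $F_E$ and $T^-$ in $F_{E,E'}$. Different copies share no action, so invariance gives
$$(F_E,(w,t))\in Q\qquad\text{and}\qquad(F_{E,E'},(w,t))\notin Q.$$
But by Lemma 1, $\varphi$ has the same value at these two points. This is a contradiction. □

## C. PROOF OF THEOREM 2

PROOF. Again only $\boxed{3\Rightarrow1}$ needs proof.

A *homomorphism* is a map between forms that preserves labels and each $\approx_{\{j\}}$. It induces a map on actions. Write the definition of $Q$ as a disjunction of existentially quantified conjunctions, each specifying a complete label for every variable. This gives a finite list of pointed forms, called *patterns*, such that $(F,w)\in Q$ iff some pattern maps homomorphically to $(F,w)$.

We may assume that no pattern maps to another. We may also assume that each has the fewest worlds among the pointed forms homomorphically equivalent to it, so that its endomorphisms are automorphisms. Every pattern $(A,a)$ then satisfies:

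$(\ast)$ If $(B,w)\in Q$ and $f:(B,w)\to(A,a)$ is a homomorphism, there is a homomorphism $\sigma:A\to B$ with $f\sigma=\mathrm{id}$.

Indeed, some pattern maps to $(B,w)$, say by $g$. It then maps to $(A,a)$, so it is $(A,a)$. Take $\sigma=g(fg)^{-1}$.

*Acyclic patterns.* A *join tree* of $A$ is a tree on its worlds in which the worlds containing any given action form a subtree. Given one, root it at $a$. Let $\theta_u$ be the conjunction of the literals describing $\lambda_u$ and the formulae
$$\langle\{j:u_j=v_j\}:stit\rangle\theta_v$$
for the children $v$ of $u$. Then $\theta_a$ holds at $(F,w)$ iff $(A,a)$ maps to $(F,w)$. So item 1 holds if every pattern has a join tree.

*Cyclic patterns.* Suppose a pattern $(A,a)$, with $N$ worlds, has no join tree. We show that item 3 fails. Call two actions *adjacent* if some world contains both. By [BFMY83], a join tree exists iff every clique of this graph lies within a world and the graph has no chordless cycle of length at least four. So one of two cases applies.

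- There is a minimal clique $\{b,e_1,\dots,e_k\}$ lying within no world. Here $k\geq2$, and we put $Z=\emptyset$.
- There is a chordless cycle $b,e_1,z_1,\dots,z_l,e_2$ with $l\geq1$. Here we put $k=2$ and $Z=\{z_1,\dots,z_l\}$.

In both cases, a world containing $b$ avoids $Z$ and omits some $e_i$.

Put $I(e_i)=\{i\}$, put $I(x)=\{1,\dots,k\}$ for $x\in Z\cup\{b\}$, and put $I(x)=\emptyset$ for all other actions. For large $m$, let $r=\lfloor(m/N-1)/k\rfloor$ and $K=2^r$. For $t\in\{1,\dots,K\}^k$, define $x^t=(x,t|_{I(x)})$. Let $u^t$ be the world obtained from $u\in A$ by replacing each action $x$ with $x^t$, and let $U$ consist of all these worlds.

Give each action $x$ of an agent $j$ in $A$ a private block of $kr+1$ atoms in $\mathfrak R^j_m$. Code its copies by distinct non-empty subsets of that block.

Let $\varphi$ $m$-define $Q$ with modal size $s$. Divide the worlds of $A$, and with them their copies, into two sides according to whether they contain $b$. The side of $a$ gets level $0$, and the other gets level $D=2s+2$.

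A shortcut is a common trace of some $u^t$ and $v^{t'}$, where $u$ contains $b$ and $v$ does not. Its action atoms lie in the blocks of actions common to $u$ and $v$. These actions exclude $b$, all of $Z$, and some $e_i$. For given $X$, the shortcut is therefore determined by $u$, $v$ and $k-1$ coordinates of $t$. So Lemma 1 applies with $P=N^2K^{k-1}$ and $L=2$.

For $E\subseteq\{1,\dots,K\}^k$, let $F_E$ contain the level-$0$ worlds $u^t$ with $t\in E$ and the level-$D$ worlds $u^t$ with $t\notin E$. We claim that $Q$ fails at every copy of $a$ in $F_E$.

Otherwise, apply $(\ast)$ to the projection $u^t\mapsto u$ to obtain $\sigma$. Then $\sigma(b)=b^t$ for a unique $t$, and $\sigma(u)=u^t$ for every world $u$ containing $b$. Hence $\sigma(e_i)=e_i^t$ for all $i$. In the first case above, let $v$ be a world containing all the $e_i$, which exists by minimality. Then $\sigma(v)=v^t$. In the second case, adjacency along $Z$ gives a single $t'$ with $\sigma(z)=z^{t'}$ for all $z\in Z$. Adjacency to $e_1$ and $e_2$ gives $t'=t$. So $\sigma(v)=v^t$ for any world $v$ containing $z_1$. In either case $F_E$ contains worlds $u^t$ and $v^t$ on opposite sides, each of which determines $t$. Thus both $t\in E$ and $t\notin E$, and the claim follows.

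Suppose now that $2sN^2<K$, so that $sPL<K^k$. Lemma 1 gives sets $E,E'$, ordered so that some $t$ lies in $E\setminus E'$. The form $F_{E,E'}$ contains $u^t$ for every $u\in A$. So $Q$ holds at $a^t$ in $F_{E,E'}$ and fails there in $F_E$, which contradicts the lemma. Hence $s\geq K/(2N^2)=2^{\Omega(m)}$. □

## D. PROOF OF THEOREM 3

PROOF. It suffices to treat large $m$. We identify actions with their codes in $\{0,1\}^m$ and drop the subscript $m$ from sets of atoms.

*Quantifiers and assignments.* A *profile formula* is one whose truth, within each grid, depends only on the valuation of $\mathfrak R$. For $Z\subseteq\mathfrak R$, put
$$\exists Z.\psi=\langle\mathfrak R\setminus Z\rangle\psi,\qquad\forall Z.\psi=[\mathfrak R\setminus Z]\psi.$$
On profile formulae these are ordinary Boolean quantifiers, since all valuations occur. For $k\neq l$, the formula
$$\mathrm{copy}_{k\to l}\,\psi=\exists\mathfrak R^l.(\mathfrak R^l=\mathfrak R^k\wedge\psi)$$
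evaluates a profile formula $\psi$ after copying the action of $k$ to $l$. Here equality is bitwise equivalence. We let $\mathrm{copy}_{k\to k}$ do nothing.

Reserve an atom $t\in\mathfrak R^3$. For $p\in\mathfrak R\setminus\{t\}$ and a Boolean formula $\theta$ over $\mathfrak R\setminus\{t\}$, put
$$(p:=\theta)\psi=\exists t.\big((t\leftrightarrow\theta)\wedge\exists p.((p\leftrightarrow t)\wedge\psi)\big).$$
If $\psi$ is a profile formula independent of $t$, then so is this formula, and it evaluates $\psi$ after assigning the value of $\theta$ to $p$. For $\theta$ of bounded length, each of these constructions contains $\psi$ once and adds $O(m)$ symbols.

*Reduction to reachability.* We argue by induction on the PDL formula. The only nontrivial case is $\langle\alpha\rangle\psi$. By reflexivity of $\approx_{\{1\}}$, it is equivalent to $\langle\alpha;\psi?;1\rangle\top$.

Take a finite automaton for this program, with transitions labelled by agents or tests. Let $\iota$ be its initial state. We may assume that it has one final state, entered only by a transition $\omega$ for the last step $1$. By induction, all tests have translations of length $O(m^3)$.

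For states $a,a'$, let $\tau(a,a')$ say that some possibly empty path of test transitions from $a$ to $a'$ has all its tests true at the current world. A disjunction over simple paths expresses this in length $O(m^3)$.

Let $\Gamma$ be the set of transitions labelled by agents. For $\gamma\in\Gamma$, write $\gamma^-$, $j_\gamma$ and $\gamma^+$ for its source, agent and target. Define a directed graph $G$ on $\Gamma\times\{0,1\}^m$. It has an edge from $(\gamma,x)$ to $(\delta,y)$ iff $\tau(\gamma^+,\delta^-)$ holds at some world where $j_\gamma$ plays $x$ and $j_\delta$ plays $y$.

A vertex records a step of the program and the action kept fixed by that step. Consequently, $\langle\alpha\rangle\psi$ holds at $w$ iff there is $\gamma$ such that $w$ satisfies $\tau(\iota,\gamma^-)$ and some vertex $(\omega,y)$ is reachable from $(\gamma,w_{j_\gamma})$, possibly by the empty path.

*Representing relations.* Use $\mathfrak R^1$ and $\mathfrak R^2$ as registers $x$ and $y$. In $\mathfrak R^3$, reserve three atoms $e,f,t$ and two fields $g,g'$ that code elements of $\Gamma$, through a fixed surjection from their valuations. This takes a constant number $b$ of atoms. The other $m-b$ atoms form a register $z$. A formula *represents* a relation $R$ on the vertices of $G$ if it holds exactly when $((g,x),(g',y))\in R$.

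Let $R_0$ be the edge relation together with the identity. To represent it, distinguish the constantly many values $\gamma,\delta$ of $g,g'$. Put $i=j_\gamma$, $j=j_\delta$ and $\tau=\tau(\gamma^+,\delta^-)$.

- If $i=j$, the edge condition is $x=y\wedge\mathrm{copy}_{1\to i}\langle\mathfrak R^i\rangle\tau$.
- If $i\neq j$, at most three copy operations put $x$ in $\mathfrak R^i$ and $y$ in $\mathfrak R^j$, using $\mathfrak R^3$ if a swap is needed. Prefix these operations to $\langle\mathfrak R^i\cup\mathfrak R^j\rangle\tau$.

The values of $g,g'$ are tested outside these operations, so overwriting them does no harm. After adding a disjunct for the identity, we have a formula of length $O(m^3)$ representing $R_0$.

*Squaring.* Partition the vertices into the constantly many blocks
$$B=\{(\gamma,\beta z):z\in\{0,1\}^{m-b}\},\qquad\gamma\in\Gamma,\ \beta\in\{0,1\}^b.$$
Let $\mathrm{sq}_B(R)$ consist of $R$ and all pairs $(u,v)$ such that $(u,k),(k,v)\in R$ for some $k\in B$. Let $\mathsf A$ be a sequence of assignments with the following effect:

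- if $e\wedge f$, it overwrites $(g,x)$ by $(\gamma,\beta z)$;
- if $e\wedge\neg f$, it overwrites $(g',y)$ by $(\gamma,\beta z)$;
- if $\neg e$, it leaves both pairs unchanged.

One assignment $p:=(\kappa\wedge p')\vee(\neg\kappa\wedge p)$ for each atom $p$ of $g,x,g',y$ suffices. Here $\kappa$ is the relevant condition on $e,f$, and $p'$ is a truth constant or an atom of $z$. No assignment alters $e$, $f$ or $z$.

If $\rho$ represents $R$, then
$$\exists z.\,\exists e.\,\forall f.\,\mathsf A\,\rho$$
represents $\mathrm{sq}_B(R)$. It contains $\rho$ once and adds $O(m^2)$ symbols.

After $i$ applications of $\mathrm{sq}_B$, the relation contains every pair joined by an $R$-path with at most $2^i$ edges whose interior vertices lie in $B$. Since $|B|\le2^m$, after $m+1$ applications the bound on the number of edges can be dropped.

Start from $R_0$ and do this for each block in turn. By induction, the current relation contains all pairs joined by a path of $G$ whose interior lies in the blocks already treated: split such a path at its vertices in the latest block. The relation never contains an unreachable pair. So the final formula $\rho^*$ represents reachability. It involves $O(m)$ squarings and has length $O(m^3)$.

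The required translation is
$$\bigvee_{\gamma\in\Gamma}\Big(\tau(\iota,\gamma^-)\wedge\mathrm{copy}_{j_\gamma\to1}\langle\mathfrak R^1\rangle(g=\gamma\wedge g'=\omega\wedge\rho^*)\Big).\qquad\square$$

## E. PROOF OF THEOREM 4

PROOF. Take distinct $p,q\in O$, and apply Theorem 3 to
$$\varphi=\langle((1\cup2);p?)^*\rangle q.$$
Unfolding the star $2^{nm+|O|}$ times gives item 1.

For item 2, let $K=2^m$. Take two sequences of actions $a^0_1,\dots,a^0_K$ and $a^1_1,\dots,a^1_K$. Odd indices belong to agent 1 and even indices to agent 2. Call $a^0_i$ and $a^1_i$ *twins*. Give every other agent $K$ actions, and form a grid with one world per profile.

Let $p$ hold iff the actions of 1 and 2 are consecutive in one sequence. Let $q$ hold iff they are $a^0_1$ and $a^0_2$. All other outcome atoms are false. Then $\varphi$ holds where 1 and 2 play $a^0_{K-1},a^0_K$. It fails where they play $a^1_{K-1},a^1_K$, since the program cannot leave the second sequence.

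Write $w\simeq_d w'$ if:

- the two worlds have the same label and the same actions for all agents $j\geq3$;
- for $j=1,2$, their actions are equal or are twins of index greater than $d+2$.

Suppose $w\simeq_{d+1}w'$ and $w\approx_Jv$. We find $v'$ with $w'\approx_Jv'$ and $v\simeq_dv'$. For $j\geq3$, put $v'_j=v_j$.

If $1,2\in J$, give these two agents their actions in $w'$. If $w$ and $w'$ agree on $J\cap\{1,2\}$, take $v'=v$. In the remaining case $J\cap\{1,2\}=\{i\}$, and $w_i,w'_i$ are twins of index greater than $d+3$. Put $v'_i=w'_i$, and let $k$ be the other agent in $\{1,2\}$. If $v_k$ has index greater than $d+2$, let $v'_k$ be its twin, which preserves the value of $p$. Otherwise put $v'_k=v_k$, so that $p$ is false at both worlds. Either way $q$ is false at both.

The relations $\simeq_d$ are symmetric. By induction, $\simeq_d$-related worlds therefore agree on all group STIT formulae of depth at most $d$. Choose the two worlds distinguished by $\varphi$ above with the same actions for agents $j\geq3$. They are $\simeq_{K-4}$-related, so any group STIT formula separating them has depth at least $K-3$. □
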